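# On over-relaxed greedy randomized coordinate descent with a square-root convergence rate for full-rank linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Summary**

For linear least-squares problems with $n\ge 2$ linearly independent columns, we construct a greedy randomized coordinate descent method that combines a fixed over-relaxation parameter with a new criterion for choosing the working column. Each step changes one coordinate and does not increase the residual norm. Let $1-\mu$ be the convergence factor guaranteed for the Gauss–Southwell rule. Given a positive lower bound $\underline\mu$ on $\mu$, the new method converges in expectation with a factor of at most $1-\sqrt{\underline\mu/n}\,/20400$. For sufficiently ill-conditioned problems, this improves the Bai–Wu and Gauss–Southwell estimates by an unbounded factor. In the worst case, the order $\sqrt{\mu/n}$ is optimal among all selection criteria and fixed relaxation parameters, and exact line search cannot exceed the order $\mu$.

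**KEYWORDS**

billiard, convergence rate, coordinate descent method, linear least-squares problem, over-relaxation, randomized iteration

## 1 | INTRODUCTION

Suppose that $A\in\mathbb R^{m\times n}$, with $m\ge n\ge2$, has linearly independent columns $A_{(1)},\dots,A_{(n)}$, and let $b\in\mathbb R^m$. The function $\|b-Ax\|_2$ then has a unique minimizer $x_\star=A^\dagger b$. The relaxed coordinate descent method approximates it by

$$
x_{k+1}=x_k+\omega\,\frac{A_{(j_k)}^Tr_k}{\|A_{(j_k)}\|_2^2}\,e_{j_k},\qquad r_k=b-Ax_k, \tag{1}
$$

where $e_j$ is the $j$th coordinate vector and $\omega\in(0,2)$. This is successive over-relaxation (SOR) for $A^TAx=A^Tb$, with the order $j_0,j_1,\dots$ left free. The choice $\omega=1$ is exact line search.

Write $\kappa=\|A\|_F\|A^\dagger\|_2$ for the scaled condition number. For $\omega=1$, Leventhal and Lewis [1] proved that *randomized coordinate descent* (**RCD**) has the convergence factor $1-\kappa^{-2}$. Bai and Wu [2] sampled only among columns with large residual entries. Their *greedy randomized coordinate descent* (**GRCD**) method has the factor $1-\beta\kappa^{-2}$, where $1<\beta\le\frac{2n-1}{2n-2}$. Nutini et al. [3] and Gower et al. [4] analyzed greedy rules through a finer constant, which here is

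$$
\mu=\min_{0\ne z\in\operatorname{range}(A)}\ \max_{1\le j\le n}\frac{|A_{(j)}^Tz|^2}{\|A_{(j)}\|_2^2\,\|z\|_2^2}. \tag{2}
$$

It satisfies $\kappa^{-2}\le\mu\le1/n$, and the *Gauss–Southwell* (**GS**) rule has the factor $1-\mu$. Su et al. [5] sharpened the Kaczmarz counterpart of the Bai–Wu estimate and showed that it holds along every trajectory. Refined estimates for fixed sampling distributions are given by Bai et al. [6] and by Xie and Yang [7]. All these bounds remain quadratic in the condition number in the worst case.

Relaxation does not help in the usual one-step analysis, since it multiplies the guaranteed decrease by $\omega(2-\omega)\le1$; see Griebel and Oswald [8] and Frommer and Szyld [9]. Young's theory [10] gives a square-root gain for SOR, but it requires a consistently ordered matrix. The bounds of Oswald and Zhou [11] for randomly reordered SOR apply to general matrices but show no such gain. Accelerated coordinate methods [12–15] do attain square-root rates in general. They form their iterates by combining several sequences, so they are not of the form (1).

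In this paper, we show that the plain iteration (1) attains a square-root rate for every matrix of full column rank, provided that the columns are taken in a suitable order. We obtain the order from a randomly started billiard, and call the result the *billiard greedy randomized coordinate descent* (**BGRCD**) method. Like optimally tuned SOR, it needs spectral information, namely a lower bound on $\mu$. If this bound is accurate to a constant factor, the number of steps per digit of accuracy is

$$
O\big(\sqrt{n/\mu}\big),\quad\text{and hence}\quad O\big(\sqrt n\,\kappa\big),
$$

compared with $O(1/\mu)$ for GS and $O(\kappa^2)$ for GRCD. To our knowledge, no such estimate was known for iteration (1) on general matrices. Our absolute constant is large, so the gain appears only for very ill-conditioned problems. Changing the method is unavoidable, because no criterion with $\omega=1$ can achieve this rate on all matrices.

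Section 2 fixes the notation and recalls the known estimates. Section 3 constructs and analyzes the BGRCD method. Section 4 gives matching lower bounds, and Section 5 concludes the paper.

## 2 | PRELIMINARIES AND NOTATION

We write $v^{(j)}$ for the $j$th entry of a vector $v$, $G_{(j)}$ for the $j$th column of a matrix $G$, and $\|\cdot\|$ for the Euclidean norm. The energy norm is $\|x\|_{A^TA}=\|Ax\|$. Put

$$
u_j=\frac{A_{(j)}}{\|A_{(j)}\|},\qquad U=(u_1,\dots,u_n),\qquad G=U^TU,\qquad \mathcal R=\operatorname{range}(A).
$$

The matrix $U^T$ maps $\mathcal R$ bijectively onto $\mathbb R^n$, and (2) says that

$$
\|q\|\le\mu^{-1/2}\,\|U^Tq\|_\infty\qquad\text{for all }q\in\mathcal R. \tag{3}
$$

Moreover,

$$
\max\Big\{\kappa^{-2},\ \frac{\lambda_{\min}(G)}{n}\Big\}\le\mu\le\frac1n. \tag{4}
$$

For the lower bounds, replace the maximum in (2) by an average with weights $\|A_{(j)}\|^2/\|A\|_F^2$ or $1/n$. For the upper bound, let $U^Tq$ in (3) be a uniformly random sign vector. This gives $1/\mu\ge\operatorname{tr}(G^{-1})\ge n^2/\operatorname{tr}(G)=n$.

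The error vector $z_k=A(x_\star-x_k)$ is the orthogonal projection of $r_k$ onto $\mathcal R$. Its norm is $\|x_k-x_\star\|_{A^TA}$, and (1) becomes

$$
z_{k+1}=z_k-\omega\,(u_{j_k}^Tz_k)\,u_{j_k},\qquad \|z_{k+1}\|^2=\|z_k\|^2-\omega(2-\omega)\,|u_{j_k}^Tr_k|^2. \tag{5}
$$

The following known estimates are used only for comparison.

**Theorem 1** (See Bai and Wu [2], Nutini et al. [3], and Gower et al. [4]). *Let $A$ have full column rank and let $\omega=1$.*

*(i) The GRCD iterates satisfy, for $k\ge1$,*

$$
\mathbb E\|x_k-x_\star\|_{A^TA}^2\le(1-\beta\kappa^{-2})^{k-1}(1-\kappa^{-2})\,\|x_0-x_\star\|_{A^TA}^2,
$$

*where $\beta=\frac12\Big(1+\frac{\|A\|_F^2}{\|A\|_F^2-\min_j\|A_{(j)}\|^2}\Big)\le\frac32$.*

*(ii) If $j_k$ maximizes $|u_j^Tr_k|$ at every step, then*

$$
\|x_k-x_\star\|_{A^TA}^2\le(1-\mu)^k\|x_0-x_\star\|_{A^TA}^2 .
$$

## 3 | THE BGRCD ITERATION METHOD

We first explain the selection criterion, and then state the method and prove its convergence.

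The method works in cycles of $K$ steps. A cycle keeps an auxiliary residual $g\in\mathbb R^n$, which starts as a random perturbation of $U^Tr_k$. It also keeps a point $y\in[-1,1]^n$, which moves with velocity $g$. The working column is the first coordinate in which $y$ reaches the boundary:

$$
j_k=\operatorname*{arg\,min}_{j:\ g^{(j)}\ne0}\ \frac{1-\operatorname{sgn}(g^{(j)})\,y^{(j)}}{|g^{(j)}|}, \tag{6}
$$

with ties broken by the smallest index. Thus (6) is a greedy rule for $g$, weighted in favor of entries that have kept their sign for a long time. Both the iterate and $g$ then receive an over-relaxed update in this coordinate. The update of $g$ includes a small additional kick.

Two opposing facts drive the analysis. If a large error barely decreases during a cycle, the confinement of $y$ forces the updates of $g$ to be small on average. On the other hand, the kicks expand phase-space volume when these updates are small, so few initial conditions can produce such a cycle.

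A scale $R$ controls the sizes of the perturbation and the kick. It is adjusted after each cycle, so that the error norm need not be known.

**Method 1** (The BGRCD method)

**Input:** $A$, $b$, $x_0$, a number $R_0>0$, and integers $K\ge50n$ and $\ell\ge1$

**Output:** $x_{\ell K}$

1. Set $\omega=\dfrac{2K}{K+5n}$, $M=\dfrac{K}{50\sqrt n}$ and $R=R_0$.
2. For $i=0,1,\dots,\ell-1$, perform the following cycle.
   - (a) Independently draw $y$ uniformly from $[-1,1]^n$ and $\zeta$ from $N(0,I_m)$. Set $g=U^T\big(r_{iK}+\frac{R}{8\sqrt n}\zeta\big)$ and $L=\Delta=0$.
   - (b) For $k=iK,\dots,(i+1)K-1$:
     - Choose $j_k$ by (6), and let $t$ be the minimum value in (6).
     - Compute $x_{k+1}$ by (1).
     - Set $d=\omega\big(|g^{(j_k)}|+\frac{R}{22M}\big)$.
     - Set $y\leftarrow y+tg$, and then $g\leftarrow g-d\operatorname{sgn}(g^{(j_k)})\,G_{(j_k)}$.
     - Set $L\leftarrow L+d$ and $\Delta\leftarrow\Delta+\omega(2-\omega)|u_{j_k}^Tr_k|^2$.
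   - (c) If $\Delta\le R^2/32$ and $L>12MR$, set $R\leftarrow R/\sqrt2$. Otherwise set $R\leftarrow\sqrt2R$.

The method is well defined almost surely. The initial $g$ is nonzero with probability one, every update leaves $g^{(j_k)}\ne0$ because $\omega>1$, and $y$ stays in the cube.

The vectors $g$ and $A^Tr_k$ are updated with the same column of $A^TA$, up to scaling. As in GRCD, a step therefore needs one such column and $O(n)$ further operations. Each cycle needs one additional product with $A^T$.

Our main result is the following.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ have full column rank, with $m\ge n\ge2$. Let $b\in\mathbb R^m$, $x_0\ne x_\star$ and $R_0>0$ be arbitrary, and suppose that*

$$
K\ge50\sqrt{n/\mu}.
$$

*Then the BGRCD iterates have the following properties.*

1. *The error $\|x_k-x_\star\|_{A^TA}$ is nonincreasing, and $x_k$ converges to $x_\star$ in mean square.*
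2. *For every $k\ge0$,*

$$
\mathbb E\|x_k-x_\star\|_{A^TA}^2\le1.01\,\chi^{1/100}\Big(1-\frac1{400K}\Big)^k\|x_0-x_\star\|_{A^TA}^2, \tag{7}
$$

*where $\chi=\max\{R_0/\|z_0\|,\ \|z_0\|/R_0\}$.*

*Proof.* Monotonicity follows from (5), so it suffices to prove (7).

**Step 1: Identities within a cycle.** Fix a cycle and condition on everything before it. Renumber its steps as $0,\dots,K-1$. Let $y_k,g_k$ be the auxiliary vectors after $k$ steps, and let $t_k,d_k$ be the values of $t,d$ in step $k$. At the end of the cycle,

$$
L=\sum_{k<K}d_k,\qquad \Delta=\|z_0\|^2-\|z_K\|^2 .
$$

Put

$$
\sigma=\frac R{8\sqrt n},\qquad c=\frac R{22M},\qquad \varepsilon=\frac2\omega-1=\frac{5n}K .
$$

The hypothesis on $K$ and (4) give $M\ge\mu^{-1/2}$, $\varepsilon\le1/10$ and $20/11\le\omega<2$.

Define $q_k,v_k\in\mathcal R$ by $U^Tq_k=y_k$ and $U^Tv_k=g_k$, and let $w_k=v_k-z_k$. Then $w_0$ is the orthogonal projection of $\sigma\zeta$ onto $\mathcal R$. Let $\nu_k=\operatorname{sgn}(g_k^{(j_k)})u_{j_k}$. By (3) and (6),

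$$
q_{k+1}=q_k+t_kv_k,\qquad t_k\ge0,\qquad \nu_k^Tq_{k+1}=1,\qquad \|q_k\|\le M. \tag{8}
$$

The other updates are

$$
\begin{aligned}
z_{k+1}&=z_k-p_k\nu_k,&\quad p_k&=\omega\,\nu_k^Tz_k,\\
v_{k+1}&=v_k-d_k\nu_k,& d_k&=\omega(\nu_k^Tv_k+c),\\
w_{k+1}&=w_k-f_k\nu_k,& f_k&=\omega(\nu_k^Tw_k+c)=d_k-p_k .
\end{aligned}
$$

Expanding the squares yields

$$
\begin{aligned}
\|z_{k+1}\|^2&=\|z_k\|^2-\varepsilon p_k^2,\\
\|v_{k+1}\|^2&=\|v_k\|^2+2cd_k-\varepsilon d_k^2,\\
\|w_{k+1}\|^2&=\|w_k\|^2+2cf_k-\varepsilon f_k^2 .
\end{aligned}\tag{9}
$$

**Step 2: Stagnation forces $L$ to be small.** We claim that

$$
\|w_0\|\le\frac R2,\quad \|z_K\|\ge R,\quad \Delta\le\frac{R^2}{32}\qquad\Longrightarrow\qquad L\le12MR. \tag{10}
$$

Assume the three conditions. By (9) and the Cauchy–Schwarz inequality,

$$
\sum_{k<K}|p_k|\le\sqrt{\frac{K\Delta}{\varepsilon}}\le\frac{KR}{\sqrt{160n}}\le4MR. \tag{11}
$$

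Let $\tau=R/\|z_K\|\le1$ and $h_k=w_k-\tau z_k$. Since $\|z_K\|^2\le\|z_k\|^2\le\|z_K\|^2+\Delta$, we have

$$
R\le\tau\|z_k\|\le\tfrac54R,\qquad 0\le k\le K .
$$

Hence, whenever $\|w_k\|\le R$,

$$
v_k^Th_k=\|w_k\|^2+(1-\tau)w_k^Tz_k-\tau\|z_k\|^2\le\big(\|w_k\|-\tau\|z_k\|\big)\big(\|w_k\|+\|z_k\|\big)\le0. \tag{12}
$$

From (8) we also obtain a discrete form of the virial identity of mechanics:

$$
f_k-\tau p_k=t_k\,v_k^Th_k+q_k^Th_k-q_{k+1}^Th_{k+1}. \tag{13}
$$

We show by induction that $\|w_k\|\le R$ for $0\le k\le K$. This holds for $k=0$. Suppose that it holds for all indices below $k$. Summing (13) and using (8), (11) and (12), we get

$$
\sum_{l<k}f_l\le4MR+M\big(\|h_0\|+\|h_k\|\big)\le M\big(7R+\|w_k\|\big). \tag{14}
$$

It follows from (9) that

$$
\|w_k\|^2\le\frac{R^2}4+\frac R{11}\big(7R+\|w_k\|\big).
$$

If $\|w_k\|>R$, the right-hand side is less than $(\frac14+\frac8{11})\|w_k\|^2<\|w_k\|^2$, which is impossible. This completes the induction.

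Now (14) gives $\sum_{k<K}f_k\le8MR$. Since $d_k=f_k+p_k$, adding (11) proves (10).

**Step 3: A small $L$ is unlikely.** We claim that

$$
\|z_0\|^2\le\tfrac{33}8R^2\qquad\Longrightarrow\qquad \Pr\big(\|w_0\|\le R/2\ \text{ and }\ L>12MR\big)\ge\tfrac89. \tag{15}
$$

Consider pairs $(y,v)$ with $v\in\mathcal R$ and with $y$ in the relative interior of a facet $\{y^{(j)}=\pm1\}$ of the cube. Associate with this facet the vector $\nu=\pm u_j$. Let $\Sigma^+$ and $\Sigma^-$ be the sets of pairs with $\nu^Tv>0$ and $\nu^Tv<0$, respectively. Equip both with the flux measure of billiard theory [16],

$$
d\mathfrak m=|\nu^Tv|\,dS(y)\,dv,
$$

where $dS$ is surface measure on the cube and $dv$ is Lebesgue measure on $\mathcal R$. The auxiliary dynamics alternate between two maps.

*Flight.* This map sends $(y,v)\in\Sigma^-$ to $(y',v)$, where $y'$ is the other endpoint of the chord of the cube in the direction $g=U^Tv$. For fixed $v$, the measure $|\nu^Tv|\,dS=|g^{(j)}|\,dS$ is $\|g\|$ times the area of the orthogonal projection onto $g^\perp$. The two endpoints have the same projection, and faces of dimension at most $n-2$ project to a null set. Thus, up to null sets, flight is a bijection from $\Sigma^-$ to $\Sigma^+$ that preserves $\mathfrak m$.

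*Collision.* This map from $\Sigma^+$ into $\Sigma^-$ keeps $y$ and the component of $v$ orthogonal to $\nu$. It replaces $a=\nu^Tv>0$ by $-a'$, where $a'=(\omega-1)a+\omega c$. It is injective, and its Jacobian with respect to $\mathfrak m$ is

$$
J(a)=(\omega-1)\frac{a'}a\ge(\omega-1)^2\Big(1+\frac{2c}a\Big),
$$

because $\omega/(\omega-1)\ge2$.

Let $\mathcal T$ be collision followed by flight. Preimages of null sets under $\mathcal T$ are null, so $\mathcal T^K$ is defined and injective outside a null subset of $\Sigma^+$. It maps the first collision state $(y_1,v_0)$ to a state with velocity $v_K$. Its Jacobian is $\prod_{k<K}J(a_k)$, where $a_k=\nu_k^Tv_k$.

Note that $L$ is a function of $(y_1,v_0)$. Let $\mathcal B\subset\Sigma^+$ be the set of first collision states for which

$$
\|v_0-z_0\|\le R/2,\qquad |u_1^Tv_0|\ge\sigma/20,\qquad L\le12MR .
$$

We bound the Jacobian on $\mathcal B$. The inequality $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$ gives $\ln(1+2c/a_k)\ge2\omega c/d_k$. Also $\sum_{k<K}1/d_k\ge K^2/L$, and

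$$
-\ln(\omega-1)=\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{2\varepsilon}{1-\varepsilon^2}\le2.03\,\varepsilon .
$$

Therefore, on $\mathcal B$,

$$
\sum_{k<K}\ln J(a_k)\ge\frac{2\omega cK^2}{L}-4.06\,K\varepsilon\ge\Big(\frac{40}{11}\cdot\frac{2500}{264}-20.3\Big)n\ge14n. \tag{16}
$$

Next we bound the image of $\mathcal B$. By (9) and the hypothesis in (15), on $\mathcal B$ we have

$$
\|v_K\|^2\le\|v_0\|^2+2cL\le\Big(\sqrt{33/8}+\tfrac12\Big)^2R^2+\tfrac{12}{11}R^2\le9R^2 .
$$

The cube has surface area $n2^n$, and an $n$-dimensional ball of radius $3R$ has volume at most $(18\pi\mathrm eR^2/n)^{n/2}$. Injectivity and (16) now give

$$
\mathrm e^{14n}\,\mathfrak m(\mathcal B)\le\mathfrak m(\mathcal T^K\mathcal B)\le3R\,n2^n\Big(\frac{18\pi\mathrm eR^2}n\Big)^{n/2}. \tag{17}
$$

It remains to convert (17) into a probability. The density of $(y_0,v_0)$ is at most $2^{-n}(2\pi\sigma^2)^{-n/2}$. In the coordinates $y_0=y_1-t_0U^Tv_0$, Lebesgue measure is $d\mathfrak m(y_1,v_0)\,dt_0$. On $\mathcal B$ we have $t_0\le2/|u_1^Tv_0|\le40/\sigma$, since the first coordinate of $y$ stays in $[-1,1]$. Hence

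$$
\Pr\big((y_1,v_0)\in\mathcal B\big)\le\frac{40\,\mathfrak m(\mathcal B)}{\sigma\,2^n(2\pi\sigma^2)^{n/2}}\le960\,n^{3/2}\big(24\sqrt{\mathrm e}\big)^n\mathrm e^{-14n}\le960\big(80\,\mathrm e^{-14}\big)^n<10^{-3},
$$

where we used $n^{3/2}\le2^n$ and $n\ge2$.

Since $\mathbb E\|w_0\|^2=n\sigma^2=R^2/64$, Markov's inequality gives $\Pr(\|w_0\|>R/2)\le1/16$. Since $u_1^Tv_0$ is normal with variance $\sigma^2$, we have $\Pr(|u_1^Tv_0|<\sigma/20)\le0.04$. These three probabilities sum to less than $1/9$, which proves (15).

**Step 4: Contraction over a cycle.** We use a potential that penalizes a badly chosen scale, as in the analysis of success-based step-size control by Akimoto et al. [17]. Put $\alpha=1/200$, $s=33/16$ and

$$
\Phi(X,Y)=\max\big\{X^{1+\alpha}(sY)^{-\alpha},\ X^{1-\alpha}(sY)^{\alpha}\big\}.
$$

Then $\Phi(X,Y)\ge X$, and $\Phi$ is increasing in $X$. Let $X=\|z_0\|^2$, $X'=\|z_K\|^2$ and $Y=R^2$, and let $Y'\in\{Y/2,2Y\}$ be the new value of $R^2$. Here $X>0$, because the steps (5) are invertible for $\omega\neq1$. For every outcome,

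$$
\Phi(X',Y')\le2^\alpha(X'/X)^{1-\alpha}\,\Phi(X,Y)\le2^\alpha\,\Phi(X,Y). \tag{18}
$$

We show that, with probability at least $8/9$,

$$
\Phi(X',Y')\le2^{-\alpha}\,\Phi(X,Y). \tag{19}
$$

First suppose that $\|w_0\|\le R/2$ and $Y'=Y/2$. Then $\Delta\le Y/32$ and $L>12MR$, so (10) forces $X'<Y$. Thus $X=X'+\Delta<sY/2$, and

$$
\Phi(X',Y')\le\Phi(X,Y/2)=2^{-\alpha}\Phi(X,Y).
$$

We now distinguish two cases.

- Let $X>2sY$. With probability at least $15/16$ we have $\|w_0\|\le R/2$. The preceding argument then excludes $Y'=Y/2$. Hence $\Phi(X',Y')\le\Phi(X,2Y)=2^{-\alpha}\Phi(X,Y)$.
- Let $X\le2sY=33Y/8$. By (15), with probability at least $8/9$ we have $\|w_0\|\le R/2$ and $L>12MR$. If $Y'=Y/2$, then (19) has just been shown. Otherwise $\Delta>Y/32\ge X/132$. Then (19) follows from (18), because $(1-\alpha)/132>2\alpha\ln2$.

Combining (18) and (19), we obtain the conditional estimate

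$$
\mathbb E\,\Phi(X',Y')\le\Big(\frac89\,2^{-\alpha}+\frac19\,2^{\alpha}\Big)\Phi(X,Y)\le\Big(1-\frac1{400}\Big)\Phi(X,Y). \tag{20}
$$

For the last inequality, the coefficient is at most $1-\frac79x+x^2$ with $x=\alpha\ln2$.

We return to the original numbering of the steps. The initial potential is at most $s^\alpha\chi^{2\alpha}\|z_0\|^2$. By (20) and the monotonicity of the error,

$$
\mathbb E\|z_k\|^2\le s^\alpha\chi^{1/100}\Big(1-\frac1{400}\Big)^{\lfloor k/K\rfloor}\|z_0\|^2 .
$$

Finally, $(1-\frac1{400})^{1/K}\le1-\frac1{400K}$ and $\frac{400}{399}s^\alpha<1.01$. This proves (7). □

To compare Theorems 1 and 2, denote their convergence factors by

$$
\rho_{\rm GRCD}=1-\beta\kappa^{-2},\qquad \rho_{\rm GS}=1-\mu,\qquad \rho_{\rm BGRCD}=1-\frac1{400K}.
$$

**Corollary 1.** *Let $0<\underline\mu\le\mu$ and $K=\big\lceil50\sqrt{n/\underline\mu}\,\big\rceil$.*

*(i) We have $\rho_{\rm BGRCD}\le1-\dfrac1{20400}\sqrt{\underline\mu/n}$.*

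*(ii) If $\underline\mu=\kappa^{-2}$, then $\dfrac{1-\rho_{\rm BGRCD}}{1-\rho_{\rm GRCD}}\ge\dfrac{\kappa}{30600\sqrt n}$.*

*(iii) If $\underline\mu=\mu$, then $\dfrac{1-\rho_{\rm BGRCD}}{1-\rho_{\rm GS}}\ge\dfrac1{20400\sqrt{n\mu}}$.*

*Proof.* Statement (i) follows from $K\le51\sqrt{n/\underline\mu}$. The choice in (ii) is admissible by (4). Statements (ii) and (iii) then follow from (i) and $\beta\le3/2$. □

*Remark 1.* The estimate depends very weakly on $R_0$. The computable choice $R_0=\|U^Tr_0\|_\infty$ gives $\chi\le\mu^{-1/2}$ by (3), so the prefactor in (7) is at most $1.01\,\mu^{-1/200}$. For a consistent system, $R_0=\|r_0\|$ gives $\chi=1$.

*Remark 2.* The ratios in Corollary 1 are unbounded, but the constants have not been optimized. The lower bound in (iii) exceeds one only when $n\mu$ is below about $2\times10^{-9}$. For moderately conditioned problems, Theorem 1 gives the better guarantee. The methods can be combined: since $\Phi$ is increasing in $X$, GS or GRCD steps may be inserted between cycles without affecting the contraction per cycle in (20).

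*Remark 3.* Accelerated RCD with uniform sampling, applied to the column-normalized problem, needs $O\big(n/\sqrt{\lambda_{\min}(G)}\big)$ steps per digit [12, 13]. By (4), $\sqrt{n/\mu}\le n/\sqrt{\lambda_{\min}(G)}$. Thus iteration (1) attains this order with a monotone error and with no momentum term in the iterate. We do not claim that it dominates accelerated methods with nonuniform sampling [14].

## 4 | WORST-CASE EXAMPLES

We now show that the order of the rate in Theorem 2 is optimal for iteration (1), and that exact line search cannot reach it. The examples are direct sums of two-column problems.

**Theorem 3.** *Let $n$ be even and $0<\mu_0\le1/(64n)$. There are a nonsingular $A\in\mathbb R^{n\times n}$ with unit columns and $\mu=\kappa^{-2}=\mu_0$, and vectors $b$ and $x_0\ne x_\star$, such that iteration (1) satisfies the following for every index sequence and every $k\ge0$.*

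*(i) For every fixed $\omega\in(0,2)$,*

$$
\|x_k-x_\star\|_{A^TA}^2\ge\exp\big(-32k\sqrt{\mu/n}\big)\,\|x_0-x_\star\|_{A^TA}^2 .
$$

*(ii) For $\omega=1$,*

$$
\|x_k-x_\star\|_{A^TA}^2\ge\exp(-5k\mu)\,\|x_0-x_\star\|_{A^TA}^2 .
$$

*Proof.* Choose $\theta\in(0,\pi/4)$ with $2\sin^2\theta=n\mu_0$. Let $A$ be block diagonal with $n/2$ copies of

$$
\begin{pmatrix}\cos\theta&\cos\theta\\ \sin\theta&-\sin\theta\end{pmatrix},
$$

and take $b=(0,1,\dots,0,1)^T$ and $x_0=0$. Then $\kappa^{-2}=2\sin^2\theta/n=\mu_0$. Testing (2) with $z=b$ gives $\mu\le\mu_0$, so $\mu=\mu_0$ by (4).

Each step affects one block of the error, and every block starts at $(0,1)^T$. Suppose that a block which has received $l$ steps always has norm at least $\delta^l$. The arithmetic–geometric mean inequality then gives

$$
\|z_k\|^2\ge\delta^{4k/n}\|z_0\|^2. \tag{21}
$$

For (i), put $\eta=2\sqrt{n\mu}\le1/4$, and note that $\eta\ge2\sin\theta(\sin\theta+\cos\theta)$. We show that $\delta=1-2\eta$ is admissible. A step multiplies the norm of its block by at least $|1-\omega|$, which settles the case $|1-\omega|\ge1-2\eta$. Otherwise, let a step map a block $(\xi_1,\xi_2)$ with $|\xi_1|\le\xi_2$ to $(\xi_1',\xi_2')$. By (5),

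$$
\xi_1'=(1-\omega\cos^2\theta)\xi_1\mp\omega\sin\theta\cos\theta\,\xi_2,\qquad
\xi_2'=(1-\omega\sin^2\theta)\xi_2\mp\omega\sin\theta\cos\theta\,\xi_1 .
$$

Consequently,

$$
|\xi_1'|\le\big(|1-\omega|+\eta\big)\xi_2\le(1-\eta)\xi_2\le\xi_2' .
$$

The cone $|\xi_1|\le\xi_2$ is therefore invariant, and $\xi_2\ge(1-\eta)^l$ after $l$ steps. Statement (i) follows from (21) and $\ln(1-2\eta)\ge-4\eta$.

For (ii), the first step on a block multiplies its norm by $\cos\theta$. Afterwards, the block is always orthogonal to one of its two columns, so each further step multiplies its norm by $1$ or by $\cos2\theta$. Thus (21) holds with $\delta=\cos2\theta=1-n\mu$. Statement (ii) follows from $\ln(1-n\mu)\ge-\frac54n\mu$. □

On these matrices, GRCD and GS need $\Omega(1/\mu)$ steps per digit, whereas BGRCD with $\underline\mu=\mu$ needs $O(\sqrt{n/\mu})$. The gain in Corollary 1 is therefore a gain over the actual behavior of those methods, as well as over their estimates.

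*Remark 4.* Over-relaxation with fixed sampling probabilities cannot give this gain on any matrix. Suppose that the indices are drawn independently with probabilities $\pi_j$. By (2), the smallest eigenvalue $\lambda$ of $\sum_j\pi_ju_ju_j^T$ on $\mathcal R$ is at most $\mu$. If $z_0$ is a corresponding eigenvector, then $\mathbb Ez_k=(1-\omega\lambda)^kz_0$. Hence $\mathbb E\|z_k\|^2\ge(1-2\mu)^{2k}\|z_0\|^2$.

## 5 | CONCLUDING REMARKS

For every least-squares problem of full column rank, over-relaxed coordinate descent with the billiard criterion converges in expectation with a factor of at most $1-\Omega(\sqrt{\mu/n})$, provided that $\mu$ is known to a constant factor. In the worst case, this order is optimal over all selection criteria and fixed relaxation parameters. It is out of reach both for exact line search and for fixed sampling probabilities.

The results are theoretical, and we report no numerical experiments. It remains open how far the absolute constant can be reduced, and whether a criterion that uses only the true residual can attain the same order.
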